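# Adversarial Example Games with the Smallest Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax theorem for adversarial example games, due to Bose et al., provides one generator of attacks that is optimal against a whole convex class of classifiers. That generator may use a latent variable of unlimited size. We determine exactly how large the latent variable must be. For every norm on $\mathbb R^d$ and every data distribution $\mathcal D$ we define a geometric invariant $\kappa(\mathcal D)$. We prove that the minimax theorem holds with an $n$-valued latent variable, for all convex classes and losses, if and only if $n>\kappa(\mathcal D)$. For $\ell_\infty$ and $\ell_1$ attacks we also determine when the optimum is attained. Either a deterministic generator is optimal in every such game, or there is a cross-entropy game in which even countably many latent values do not suffice. For $\ell_\infty$, the first case occurs exactly when each coordinate is atomless given the label and the other coordinates.

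## 1 Introduction

A transfer attack has to succeed against a classifier that the attacker never sees. Bose et al. [3] model this task as a zero-sum *adversarial example game* between a generator and a classifier. Their main result (Proposition 1 in [3]) is a minimax theorem for convex hypothesis classes.

The theorem lets the generator be any measurable function of the example and of a latent variable. This freedom makes the set of attacks convex, and the proof depends on it. The generator trained in [3], however, draws a categorical latent variable, so it has only a few possible outputs per example. The attacks produced by such generators need not form a convex set, and the theorem does not cover them.

Later minimax theorems for general data [6, 7, 8, 14] also allow unlimited randomness. When the data have a Lebesgue density, optimal transport theory removes the latent variable altogether [2, 10, 11]. For general data, including data near or on low-dimensional sets, we know of no earlier result that determines how much randomness the theorem needs.

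**Contributions.** We answer this question for every norm and every data distribution: the least sufficient number of latent values is $\kappa(\mathcal D)+1$ (Theorem 1). With that many values, any attack can be imitated so that every classifier keeps a $1-\eta$ fraction of its loss, for all nonnegative losses at once and for any $\eta>0$. With fewer values, some cross-entropy game has a positive duality gap. We then bound $\kappa$ for common norms (Proposition 1). Finally, for the $\ell_\infty$ norm used in [3] and for $\ell_1$, we characterize the data for which an exactly optimal generator can always be taken deterministic (Theorem 2). Some data of Hausdorff dimension zero satisfy the condition. Complete proofs are in the supplementary materials.

## 2 Background and Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $\mathcal D$ be a Borel probability measure on $\mathbb R^d\times\mathcal Y$, and put $\mu_y=\mathcal D(\cdot\times\{y\})$. Let $B$ be the closed ball of radius $\epsilon>0$ about the origin, for some norm on $\mathbb R^d$.

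**The game.** A *generator* is a Borel map $g:\mathbb R^d\times\mathcal Y\times[0,1]\to\mathbb R^d$ with $g(x,y,z)\in x+B$. We write $\mathcal G$ for the set of generators. We write $p_g$ for the law of $(g(x,y,z),y)$ when $(x,y)\sim\mathcal D$ and $z$ is independent and uniform. Given a class $\mathcal F$, a loss $\ell\ge0$, a reference distribution $\mathcal D_{\rm ref}$ and $\lambda\geq0$, the payoff is
$$\varphi_\lambda(f,g)=\mathbb E_{p_g}[\ell(f(x),y)]+\lambda\,\mathbb E_{\mathcal D_{\rm ref}}[\ell(f(x),y)].$$

**The minimax theorem.** Call the game *regular* if $\mathcal F$ is nonempty and convex, each $\ell(\cdot,y)$ is convex, and every $f\in\mathcal F$ satisfies two conditions:

- $x\mapsto\ell(f(x),y)$ is upper semicontinuous for each $y$;
- $\mathbb E_{\mathcal D}[\sup_{w\in x+B}\ell(f(w),y)]$ and $\mathbb E_{\mathcal D_{\rm ref}}[\ell(f(x),y)]$ are finite.

These are the convexity hypotheses of [3], together with the regularity needed to apply Fan's theorem as is done there. For regular games the minimax theorem reads
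$$V:=\inf_{f\in\mathcal F}\sup_{g\in\mathcal G}\varphi_\lambda(f,g)=\max_{g\in\mathcal G}\inf_{f\in\mathcal F}\varphi_\lambda(f,g).\tag{1}$$
A generator attaining the maximum is *optimal*.

Our lower bounds use a narrow family of regular games. In a *softmax game*, $\lambda=0$, the loss is the softmax cross-entropy, and $\mathcal F$ is a nonempty convex set of bounded continuous maps $\mathbb R^d\to\mathbb R^K$.

## 3 Games with a Finite Latent Space

**Framework.** We measure the randomness of a generator by the number of outputs it can produce for one example.

**Definition 1.** $\mathcal G_n$ is the set of generators for which the law of $g(x,y,z)$ is concentrated on at most $n$ points, for every $(x,y)$. Members of $\mathcal G_1$ are *deterministic*. A generator is *discrete* if each of these laws is concentrated on a countable set.

Thus a member of $\mathcal G_n$ draws one of $n$ categories, with probabilities depending on $(x,y)$, and decodes it into a perturbation.

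Every generator is a mixture over $z$ of the deterministic generators $g(\cdot,\cdot,z)$. Hence
$$\inf_{f\in\mathcal F}\sup_{g\in\mathcal G_n}\varphi_\lambda(f,g)=V\qquad\text{for all }n\ge1.\tag{2}$$
Restricting the latent space can therefore hurt the attacker only when the attacker moves first, as in a transfer attack.

**Private targets.** The obstruction to a small latent space is an attacked point that only one example can reach.

**Definition 2.** Let $x\in E\subset\mathbb R^d$. A point $w$ is a *private target* of $x$ in $E$ if $(w+B)\cap E=\{x\}$. For a finite measure $\mu\neq0$, let $\kappa(\mu)$ be the supremum of the integers $k\geq 0$ for which there is a Borel set $E$, with $\mu(E)>0$, each of whose points has at least $k$ private targets in $E$. Put $\kappa(0)=0$ and $\kappa(\mathcal D)=\max_y\kappa(\mu_y)$.

The number $\kappa(\mathcal D)\in\{0,1,\dots,\infty\}$ depends only on $B$ and on the null sets of the $\mu_y$. A private target of $x$ stays private when $E$ is replaced by a subset containing $x$.

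## 4 Theoretical results

**Theorem 1.** *For every norm, every $\mathcal D$ and every integer $n\geq1$, the following are equivalent.*

*(a) $n>\kappa(\mathcal D)$.*

*(b) For every $g\in\mathcal G$ and $\eta\in(0,1)$ there is $g'\in\mathcal G_n$ with $p_{g'}\ge(1-\eta)p_g$ as measures.*

*(c) Every regular game satisfies*
$$\inf_{f\in\mathcal F}\sup_{g\in\mathcal G_n}\varphi_\lambda(f,g)=\sup_{g\in\mathcal G_n}\inf_{f\in\mathcal F}\varphi_\lambda(f,g).\tag{3}$$

*(d) Every softmax game satisfies (3).*

*Proof sketch.* Among all ways of producing $(1-\eta)p_g$ from part of the data, Baire's theorem selects one that is stable under local rearrangements. Suppose it gives $\kappa+2$ outputs to a set of examples of positive measure. Then two of these outputs can also be reached from neighboring examples. Colour the examples at random, and let each colour supply one of the two outputs. The spare mass $\eta$ absorbs the resulting error, and the new arrangement contradicts stability. For the converse, a generator with $n$ outputs cannot serve $n$ private targets and one further point. See §B. ∎

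Statement (b) gives $\varphi_\lambda(f,g')\ge(1-\eta)\varphi_\lambda(f,g)$ for all classifiers and all nonnegative losses simultaneously. It needs no convexity or continuity. So when $n>\kappa(\mathcal D)$, the attacker's maximin value is also unchanged for networks of a fixed architecture, for the 0–1 loss, for mixtures of classifiers, and for the class of all measurable classifiers.

### 4.1 The latent size for common norms

A *Lipschitz graph of codimension $c$* is a set $\{a+F(a):a\in L^\perp\}$, where $L$ is a $c$-dimensional subspace and $F:L^\perp\to L$ is Lipschitz.

**Proposition 1.** *Let $\mu$ be a finite measure on $\mathbb R^d$.*

*(i) For any norm, if $\mu$ vanishes on Lipschitz graphs of codimension 1, then $\kappa(\mu)=0$.*

*(ii) For $\ell_p$ with $1<p<\infty$ and $d\ge2$, if $\mu$ vanishes on Lipschitz graphs of codimension 2, then $\kappa(\mu)\le2$.*

*(iii) If $B$ is a polytope, then $\kappa(\mu)$ is either infinite or at most the number of vertices of $B$.*

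*(iv) For $\ell_2$ and $d\ge2$, surface measure on a sphere of radius $r$ has $\kappa=1$ if $r\le\epsilon$, and $\kappa=2$ if $r>\epsilon$. Any measure charging an affine subspace of codimension 2 has $\kappa=\infty$.*

For Euclidean attacks, the least latent size is therefore one for data with a density, two on a small sphere, and three on a large sphere. On a flat of codimension two, no finite size suffices.

### 4.2 Exact equilibria

The supremum in (3) need not be attained. We now decide when it is, for $\ell_\infty$ and for $\ell_1$ (with $d\geq2$ in the latter case). The *edge directions* of $B$ are $\pm e_i$ for $\ell_\infty$, and $\pm e_i\pm e_j$ with $i\ne j$ for $\ell_1$. A Borel set is *thin* if, for some edge direction, it meets every line in that direction at most once.

**Theorem 2.** *For the $\ell_\infty$ and $\ell_1$ norms and every $\mathcal D$, the following are equivalent.*

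*(a) Every $\mu_y$ vanishes on thin sets.*

*(b) For every $g\in\mathcal G$ there is a deterministic $g'$ with $p_{g'}=p_g$.*

*(c) Every regular game has a deterministic optimal generator.*

*(d) Every softmax game has a discrete optimal generator.*

*For a strictly convex norm, (b) and (c) hold whenever every $\mu_y$ vanishes on Lipschitz graphs of codimension 1.*

*Proof sketch.* There is now no spare mass, so examples have to exchange targets. For these two norms, an exchange is possible between nearby examples whose difference is parallel to a suitable edge. Conversely, an attack that spreads each example uniformly over an edge of $B$ can be imitated only by moving mass parallel to that edge. See §D. ∎

Under (b), every Nash equilibrium $(f^*,g^*)$ of any game yields a Nash equilibrium $(f^*,g')$ with $g'$ deterministic.

By disintegration and the Lusin–Novikov theorem, (a) says that the conditional laws on lines in edge directions are atomless. For $\ell_\infty$, this means that each coordinate is atomless given the label and the other coordinates. Any product of atomless measures qualifies, including products carried by Cantor sets of dimension zero.

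The conditions in the two theorems differ. Take $\ell_\infty$ in the plane, and let each $\mu_y$ be uniform on a horizontal segment. A density point of a subset of the segment has no private target in that subset, so $\kappa(\mathcal D)=0$. But the segment is thin. Deterministic generators thus approach $V$ in every regular game, while in some softmax game no discrete generator attains it.

## 5 Related Work

Meunier et al. [14] prove a minimax theorem for mixtures of classifiers. For the class of all classifiers, duality was established by Pydi and Jog [15] and by Frank and Niles-Weed [6] in the binary case, and in [7, 8] for several classes. For general data, these works let the attacker choose an arbitrary coupling. Part (b) of each of our theorems restricts that attacker, under a norm constraint, without changing the maximin value.

The closest earlier results concern absolutely continuous data. Pydi and Jog [15] obtain deterministic optimal attacks for the binary 0–1 loss. Frank and Niles-Weed [6] obtain them for surrogate losses and strictly convex norms, using work of Jylhä [11] that extends [4]. They ask about norms such as $\ell_\infty$. For data with a density, a positive answer can be read off from Jimenez and Santambrogio [10] for polyhedral norms, and from Bianchini and Bardelloni [2] for all norms. We do not claim that case as new. Our contributions are the exact latent size for arbitrary data and the necessary and sufficient condition that replaces absolute continuity. Gigli [9] proved a characterization in a similar spirit for quadratic optimal transport.

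The proofs borrow three tools. Purification by a random partition follows the idea of Aumann et al. [1], who assume conditionally atomless information. The use of continuity points comes from the Baire category method for differential inclusions; see Kirchheim [13]. The rearrangements are produced by Kellerer's duality theorem [12].

## 6 Conclusion

The minimax theorem for adversarial example games needs exactly $\kappa(\mathcal D)+1$ latent values. This is a worst case over games, and a particular game may need fewer, as the logistic regression example in [3] shows. Any distribution with an atom has $\kappa=\infty$, so the positive results concern population distributions. Our generators are Borel maps, and we give no algorithm for computing them. The value is characterized for all norms. For exact attainment under $\ell_2$ we have only a sufficient condition.

## Broader Impact

These are existence results and provide no new practical attack. They identify when a robustness evaluation that uses generators with few latent values can underestimate the best transfer attack.

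# Supplementary Materials

## A Notation and tools

We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|$ for the total variation norm, which for a nonnegative measure is its mass. Measures are completed when necessary, so projections of Borel sets are measurable.

A *plan* is a finite nonnegative measure $\pi$ on the closed set $\{(x,w):w-x\in B\}$. Its marginals are $\pi^1$ and $\pi^2$, and $\pi_x$ is the conditional law of $w$ given $x$. For each label $y$, a generator defines a plan with marginals $\mu_y$ and $p_g(\cdot\times\{y\})$. Conversely, every Borel probability kernel that is concentrated on $x+B$ at each $(x,y)$ is realized by a generator. Part (b) of each theorem can therefore be proved one label at a time.

**The identity (1).** We recall the argument of [3]. Fan's theorem [5] allows one to exchange max and inf for a real payoff that is concave and upper semicontinuous on a compact convex set, and convex in the other variable. The tuples of plans with first marginals $(\mu_y)_y$ form a weakly compact convex set. The payoff is affine on this set and convex in $f$. It is upper semicontinuous in the plans when the loss is truncated at a level $M$. By the integrability assumption, the truncated payoffs converge uniformly as $M\to\infty$. So Fan's theorem applies.

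**Kellerer's theorem** [12]. *Let $\alpha_0,\dots,\alpha_N$ be finite measures of equal mass on Polish spaces, and let $S$ be a Borel subset of the product. Then*
$$\sup_\gamma\gamma(S)=\inf\sum_i\int f_i\,d\alpha_i .$$
*Here $\gamma$ ranges over measures with marginals $\alpha_i$, and the $f_i$ range over real integrable Borel functions with $\sum_if_i(t_i)\ge\mathbf 1_S(t_0,\dots,t_N)$ everywhere.*

For finite measures $\mu,\beta$, let $\Pi(\mu,\beta)$ be the set of plans with $\pi^1\le\mu$ and $\pi^2=\beta$. It is tight and weakly closed, hence compact and metrizable. Call $\pi\in\Pi(\mu,\beta)$ *stable* if
$$\|(\psi\pi_j)^1-(\psi\pi)^1\|\to0$$
whenever $\pi_j\to\pi$ weakly in $\Pi(\mu,\beta)$ and $\psi=\psi(w)$ belongs to $C_c(\mathbb R^d)$.

**Lemma 1.** *If $\Pi(\mu,\beta)$ is nonempty, it contains a stable plan.*

*Proof.* Let $\rho_\psi(\pi)$ be the density of $(\psi\pi)^1$ with respect to $\mu$. It is bounded by $\sup|\psi|$. Bounded continuous functions are dense in $L^2(\mu)$, so $\rho_\psi$ is continuous into the weak topology of $L^2(\mu)$. Its $L^2$ norm is thus lower semicontinuous in $\pi$, and hence continuous at every point of a dense $G_\delta$ set.

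At such a point, weak convergence and convergence of norms give $\rho_\psi(\pi_j)\to\rho_\psi(\pi)$ in $L^2(\mu)$, and so in $L^1(\mu)$. By Baire's theorem, one $\pi$ works for a countable uniformly dense family of functions $\psi$. It then works for all $\psi\in C_c(\mathbb R^d)$. ∎

An *$r$-fork* of $\pi$ consists of nonzero plans $\sigma_1,\dots,\sigma_r$ such that:

- $\sum_i\sigma_i\le\pi$;
- they have a common first marginal $m$;
- their second marginals are concentrated on disjoint compact sets $U_1,\dots,U_r$.

**Lemma 2.** *If $\pi$ has no $r$-fork, then $\pi_x$ has fewer than $r$ support points for $\pi^1$-a.e. $x$.*

*Proof.* Otherwise there are disjoint closed rational balls $U_1,\dots,U_r$ such that $c(x)=\min_i\pi_x(U_i)$ is positive on a set of positive measure. The plans $\sigma_i=c(x)\mathbf 1_{U_i}(w)\pi_x(U_i)^{-1}\,\pi$, with $0/0=0$, form an $r$-fork. ∎

**Lemma 3.** *Let $k\ge1$ be an integer with $k\le\kappa(\mu)$. There are a compact set $E$ with $\mu(E)>0$ and continuous maps $w_0,\dots,w_k$ on $E$ with the following property. For each $x\in E$, the points $w_i(x)\in x+B$ are distinct, and $w_1(x),\dots,w_k(x)$ are private targets of $x$ in $E$.*

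*Proof.* By inner regularity, take the set $E$ in Definition 2 to be compact. The set of $(x,w)$ such that $w+B$ meets $E\setminus\{x\}$ is the projection of a $\sigma$-compact set. So privacy is a Borel condition. The Jankov–von Neumann theorem gives $\mu$-measurable choices of $w_0,\dots,w_k$. By Lusin's theorem they are continuous on a smaller compact set of positive measure. ∎

## B Proof of Theorem 1

### B.1 Upper bound

Call a plan $\sigma$ *private* if there is a Borel set $E$ with $(w+B)\cap E=\{x\}$ for $\sigma$-a.e. $(x,w)$. Call it *shared* if there is no nonzero private plan $\sigma'\le\sigma$. Both properties pass to smaller plans.

**Lemma 4.** *Let $\sigma$ be a shared plan of mass one, with first marginal $m$, and let $N\geq1$. Let $S$ be the set of tuples $(w,x_1,\dots,x_N)$ in which the $x_k$ are distinct points of $w+B$. Then $\sup\gamma(S)=1$, where $\gamma$ ranges over measures with marginals $\sigma^2,m,\dots,m$.*

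*Proof.* Suppose $f_0(w)+\sum_{k=1}^Nf_k(x_k)\ge\mathbf 1_S$. By Kellerer's theorem it suffices to show that
$$f_0(w)+\sum_{k=1}^Nf_k(x)\ge1\quad\text{for $\sigma$-a.e. }(x,w).$$
If this fails, there are rationals $a_0,\dots,a_N$ with sum less than one such that $\sigma(E\times W)>0$, where
$$W=\{f_0<a_0\},\qquad E=\bigcap_{k\geq1}\{f_k<a_k\}.$$
The set $W\times E^N$ misses $S$. So $(w+B)\cap E$ has fewer than $N$ points for every $w\in W$.

Consequently, for $\sigma$-a.e. $(x,w)\in E\times W$, some rational ball $O$ satisfies $(w+B)\cap E\cap O=\{x\}$. A single $O$ works on a set of positive $\sigma$-measure. The restriction of $\sigma$ to that set is private, a contradiction. ∎

**Lemma 5.** *Let $\sigma_1,\sigma_2$ be shared plans with the same first marginal $m\ne0$, and let $\delta>0$. There are a Borel partition $\mathbb R^d=A_1\cup A_2$ and plans $\sigma_1',\sigma_2'$ such that*
$$(\sigma_i')^1\le2m|_{A_i},\qquad(\sigma_i')^2\le2\sigma_i^2,\qquad\|(\sigma_i')^2-\sigma_i^2\|\le\delta\|m\|.$$

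*Proof.* Normalize $\|m\|=1$ and take $N\ge16/\delta^2$. Lemma 4 gives measures $\gamma_i$ with $\gamma_i(S)>1-\delta/4$. For a grid of cubes, let $S'\subset S$ consist of the tuples whose $x_k$ lie in distinct cubes. Choose the grid so fine that $\gamma_i(S')>1-\delta/4$ for $i=1,2$.

Assign each cube to $A_1$ or $A_2$ by an independent fair coin, and set
$$\sigma_i'=\frac2N\sum_{k=1}^N(x_k,w)_\#\big(\mathbf 1_{S'}\mathbf 1_{A_i}(x_k)\,\gamma_i\big).$$
This is a plan with first marginal at most $2m|_{A_i}$. Its second marginal is $w_\#(Z_i\gamma_i)$, where
$$Z_i=\tfrac2N\mathbf 1_{S'}\,\#\{k:x_k\in A_i\}\le2 .$$
At each tuple of $S'$, the random variable $Z_i$ has mean $1$ and variance $1/N$. Hence
$$\mathbb E\sum_{i=1}^2\int|Z_i-1|\,d\gamma_i\le2\big(\delta/4+N^{-1/2}\big)\le\delta.$$
Some assignment of the cubes achieves this bound. ∎

The next lemma uses spare mass to repair a small error in the second marginal.

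**Lemma 6.** *Let $\pi^\circ$ be a plan with marginals $\mu,\nu$, let $\eta\in(0,1)$, and put $\beta=(1-\eta)\nu$. Suppose that plans $\pi_j'$ satisfy $(\pi_j')^1\le\mu$ and $\delta_j:=\|(\pi_j')^2-\beta\|\to0$. Then there are $\pi_j\in\Pi(\mu,\beta)$ with $\|\pi_j-\pi_j'\|\to0$.*

*Proof.* Fix $j$. Multiply $\pi_j'$ by a $[0,1]$-valued function of $w$ to obtain a plan $\pi'$ with second marginal
$$(\pi_j')^2\wedge\beta=(1-r_0)\beta,\qquad0\le r_0\le1.$$
Then $\|\pi'-\pi_j'\|\le\delta_j$ and $\int r_0\,d\beta\le\delta_j$.

Put $\bar\pi=(1-\eta)\pi^\circ$. Define positive linear operators $P:L^\infty(\beta)\to L^\infty(\mu)$ and $\Lambda:L^\infty(\beta)\to L^\infty(\beta)$ by
$$(Pr)\,\mu=\big(r(w)\bar\pi\big)^1,\qquad(\Lambda r)\,\beta=\big(Pr(x)\,\pi'\big)^2.$$
We have $P1=1-\eta$ and $\Lambda1=(1-\eta)(1-r_0)$. For $r\ge0$,
$$\int\Lambda r\,d\beta\le\int Pr\,d\mu=\int r\,d\beta .$$

Let $r=\sum_{k\ge0}\Lambda^kr_0$. Since $r_0+\Lambda1\le1$, induction shows that all partial sums are at most one. So $0\le r\le1$ and $r=r_0+\Lambda r$. The bounds on $\Lambda$ also give
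$$\int r\,d\beta\le\sum_{k\ge0}\min\{\delta_j,(1-\eta)^k\|\beta\|\}.$$
The right side tends to zero as $j\to\infty$, by dominated convergence.

Now define the plan
$$\pi_j=r(w)\bar\pi+(1-Pr(x))\,\pi'.$$
Its first marginal is at most $(Pr)\mu+(1-Pr)\mu=\mu$. Its second marginal is $(r+1-r_0-\Lambda r)\beta=\beta$. Finally, $\|\pi_j-\pi'\|\le2\int r\,d\beta$. ∎

**Proof that (a) implies (b).** Let $\mu,\nu$ be the marginals of the plan that $g$ defines for one label, and put $\beta=(1-\eta)\nu$. The set $\Pi(\mu,\beta)$ is nonempty, so it contains a stable plan $\pi$. We claim that $\pi$ has no $(n+1)$-fork. Suppose that $\sigma_1,\dots,\sigma_{n+1}$ is one.

*Step 1: we may assume that two of its members are shared.* Consider the indices in turn. If $\sigma_i$ is not shared, replace it by a nonzero private plan below it. The new first marginal is $\rho m$ with $0\le\rho\le1$. Multiply the other members by $\rho(x)$, and rename $\rho m$ as $m$. At the end we have a fork in which every member is private or shared.

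Suppose that $n$ members are private, with witnessing sets $E_i$. Each $E_i$ has full $m$-measure. By disintegration, $m$-a.e. point of $\bigcap E_i$ has a private target in $\bigcap E_i$ within each of the $n$ corresponding disjoint sets $U_i$. Pass to a Borel subset of full $m$-measure on which this holds everywhere. Since $0\ne m\le\mu$, we obtain $\kappa(\mu)\ge n$, contrary to (a). So at least two members are shared, say $\sigma_1$ and $\sigma_2$.

*Step 2: two shared members contradict stability.* For $j\ge1$, partition $\mathbb R^d$ into cubes $Q$ of diameter at most $1/j$. For each $Q$ with $m(Q)>0$, apply Lemma 5 with $\delta=1/j$ to the restrictions of $\sigma_1,\sigma_2$ to $\{x\in Q\}$. Sum the resulting plans, and combine the partitions cube by cube. We obtain $A_1,A_2$ and $\sigma'_1,\sigma_2'$ satisfying the three bounds of Lemma 5. Put
$$\pi_j'=\pi-\sigma_1-\sigma_2+\sigma_1'+\sigma_2'.$$
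This is a plan with $(\pi_j')^1\le\pi^1\le\mu$ and $\|(\pi_j')^2-\beta\|\le2\|m\|/j$.

Moreover, $\pi_j'\to\pi$ weakly. To see this, take a bounded Lipschitz test function and replace its argument $x$ by the centre of the cube containing $x$. This changes each integral by $O(1/j)$. On each cube, the modified function depends only on $w$, and the second marginals of the two plans differ there by at most $2m(Q)/j$.

Choose $\psi\in C_c(\mathbb R^d)$ equal to $1$ on $U_1$ and to $0$ on $U_2$. Then
$$(\psi\pi_j')^1-(\psi\pi)^1=(\sigma_1')^1-m.$$
This measure equals $-m$ on $A_2$. Its norm is therefore at least
$$m(A_2)\ge\tfrac12\|\sigma_2'\|\ge\tfrac12(1-1/j)\|m\|.$$
Lemma 6 replaces $\pi_j'$ by $\pi_j\in\Pi(\mu,\beta)$ at vanishing total variation distance. The sequence $\pi_j$ contradicts the stability of $\pi$, which proves the claim.

*Step 3: the generator.* By Lemma 2, $\pi_x$ is concentrated on at most $n$ points of $x+B$ for all $x$ outside a Borel $\pi^1$-null set. Redefine $\pi_x=\delta_x$ on that set. The attack with this kernel produces the measure
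$$\int\pi_x\,d\mu(x)\ge\int\pi_x\,d\pi^1(x)=(1-\eta)\nu.\qquad∎$$

**Proof that (b) implies (c), and (c) implies (d).** Apply (b) to an optimal $g$ in (1). Since the loss is nonnegative, $\inf_f\varphi_\lambda(f,g')\ge(1-\eta)V$. Let $\eta\to0$ and use (2) to obtain (c). Softmax games are regular, so (d) follows. ∎

### B.2 Lower bound

**Lemma 7.** *Suppose $\kappa(\mu)\ge n\geq1$. There are a plan with marginals $\mu,\nu$ and a number $\delta>0$ with the following property. If $\pi$ is a plan with $\pi^1=\mu$ and $\pi_x$ is concentrated on at most $n$ points for a.e. $x$, then $\|\pi^2-\nu\|\ge\delta$.*

*Proof.* Take $E,w_0,\dots,w_n$ from Lemma 3, and put $\theta=1/(4n+4)$. The Besicovitch density theorem gives a closed Euclidean ball $D$ such that
$$a:=\mu(E\cap D)>0,\qquad\mu(D\setminus E)\le\theta a.$$
Replace $E$ by $E\cap D$.

For every $x\notin D$ there is $b\in B$ with $x+b\notin D+B$. Indeed, take a linear functional that is larger at $x$ than anywhere on $D$, and let $b$ maximize it on $B$. Since $D+B$ is closed, we may instead take the first suitable $b$ in a fixed dense sequence of $B$. This choice $b(x)$ is Borel.

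Define $\nu$ by the following attack:

- a point $x\in E$ moves to each of $w_0(x),\dots,w_n(x)$ with probability $1/(n+1)$;
- a point of $D\setminus E$ stays where it is;
- a point $x\notin D$ moves to $x+b(x)$.

Let $\pi$ be as in the statement, and put $\Delta=\|\pi^2-\nu\|$. Let $\nu_E$ and $\nu_E'$ be the parts of $\nu$ and $\pi^2$ that originate in $E$. Every attack sends $D$ into $D+B$, and $\nu(D+B)=\mu(D)$. So $\pi$ sends mass at most $\Delta$ from outside $D$ into $D+B$. Comparing $\pi^2$ with $\nu$ on $D+B$ gives
$$\|\nu_E'-\nu_E\|\le2\Delta+2\theta a.$$

For $i\ge1$, the only point of $E$ that can reach $w_i(x)$ is $x$. In particular, $w_1,\dots,w_n$ are injective and have disjoint compact images. Comparing $\nu_E'$ with $\nu_E$ on these images gives
$$\|\nu_E'-\nu_E\|\ge\int_E\sum_{i=1}^n\Big|\pi_x(\{w_i(x)\})-\frac1{n+1}\Big|\,d\mu(x).$$
Since $\pi_x$ has at most $n$ support points, either one of these $n$ masses is zero or they sum to one. In both cases the integrand is at least $1/(n+1)=4\theta$. Hence $\Delta\ge\theta a=:\delta$. ∎

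**Proof that (d) implies (a).** Suppose, after relabelling, that $\kappa(\mu_1)\ge n$. Take $\nu$ and $\delta$ from Lemma 7. For a continuous $h:\mathbb R^d\to[-1,1]$ and a constant $M$, define the logits $f_h=(h-M,0,\dots,0)$. Their cross-entropy is
$$\ell(f_h(w),y)=\log\big(K-1+e^{h(w)-M}\big)-\mathbf 1_{y=1}\,(h(w)-M).\tag{4}$$
Write $\nu_g=p_g(\cdot\times\{1\})$ and $C=\log(K-1)+M\|\mu_1\|$. For every generator $g$,
$$0\le\varphi_0(f_h,g)-\Big(C-\int h\,d\nu_g\Big)\le e^{1-M}.$$

Take the convex class $\mathcal F=\{f_h:\int h\,d\nu=0\}$. A generator with $\nu_g=\nu$ shows that $V\ge C$.

Now let $g\in\mathcal G_n$. If $k$ is continuous with $|k|\le1$, and $\bar k$ is its $\nu$-average, then $h=(k-\bar k)/2$ defines a member of $\mathcal F$. Since $\nu_g$ and $\nu$ have the same mass,
$$\int h\,d\nu_g=\tfrac12\int k\,d(\nu_g-\nu).$$
Taking the supremum over $k$ and using Lemma 7, we get
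$$\inf_{f\in\mathcal F}\varphi_0(f,g)\le C-\delta/2+e^{1-M}.$$
Choose $M$ with $e^{1-M}\le\delta/4$. By (2), the two sides of (3) then differ by at least $\delta/4$. ∎

## C Proof of Proposition 1

Let $E$ be compact with $\mu(E)>0$, and let $x_0$ lie in the support of $\mu|_E$. Let $H$ be the set of limits of $(x_j-x_j')/|x_j-x_j'|$, where $x_j\ne x_j'$ are points of $E$ tending to $x_0$. Note that $H=-H$.

**Lemma 8.** *If a $c$-dimensional subspace $L$ misses $H$, then $\mu$ charges a Lipschitz graph of codimension $c$.*

*Proof.* The orthogonal projection onto $L^\perp$ is bi-Lipschitz on the intersection of $E$ with some ball about $x_0$. Otherwise, a sequence of normalized differences would converge to a point of $L\cap H$. This part of $E$ has positive measure and is the graph of a Lipschitz map from a subset of $L^\perp$ to $L$. Extend that map to $L^\perp$. ∎

Suppose $\kappa(\mu)\ge k\ge1$. Take $E$ and the $w_i$ from Lemma 3, take $x_0$ as above, and put $u_i=w_i(x_0)-x_0$. We claim that
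$$u_i+th\notin\operatorname{int}B\qquad\text{for all }h\in H,\ t>0,\ 1\le i\le k.\tag{5}$$
Otherwise, let $h_j=(x_j-x_j')/|x_j-x_j'|$ tend to $h$. For large $j$ we have $w_i(x_j)-x_j+th_j\in B$ and $|x_j-x_j'|\le t$. Convexity gives $w_i(x_j)-x_j'\in B$, contradicting privacy.

(i) Suppose $\kappa(\mu)\geq1$. By (5) and the symmetry of $H$, the line spanned by $u_1$ misses $H$. If $u_1=0$, every line misses $H$. Apply Lemma 8.

(ii) Suppose $\kappa(\mu)\ge3$. If some $u_i$ with $1\le i\le3$ is interior to $B$, then $H$ is empty and any plane misses it. Otherwise, smoothness of $B$, (5) and $H=-H$ show that $H$ is orthogonal to the unit normals of $B$ at $u_1,u_2,u_3$. These normals are distinct by strict convexity, so two of them span a plane. That plane misses $H$. Apply Lemma 8.

(iii) If $k$ exceeds the number of vertices, some $u_i$ with $i\geq1$ is not a vertex. Choose $a\ne0$ with $u_i\pm a\in B$. Every facet functional that is active at $u_i$ vanishes on $a$, and the other facet inequalities are strict near $u_i$. So for $x,x'\in E$ near $x_0$ and all small $s$,
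$$w_i(x)+sa-x'\in B\iff w_i(x)-x'\in B\iff x'=x.$$
On a subset of $E$ of positive measure, every point thus has a segment of private targets. Hence $\kappa(\mu)=\infty$.

(iv) For the sphere, choose $x_0$ to be a density point of $E$. Then $H$ contains every unit tangent vector at $x_0$. By (5), each $u_i$ is one of the two normal vectors of length $\epsilon$. The outer normal target is private in the whole sphere, and so is the inner one when $r>\epsilon$. When $r\le\epsilon$, the ball about the inner target contains the whole sphere, so that target is not private in $E$. This gives the two stated values. In an affine subspace of codimension two, every normal vector of length $\epsilon$ gives a private target. ∎

## D Proof of Theorem 2

### D.1 Deterministic generators

Say that $\mu$ has the *exchange property* if the following holds. For every Borel set $E$ with $\mu(E)>0$ and all Borel maps $u,v:E\to B$ that differ at every point, there are distinct $x,x'\in E$ with
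$$x+u(x)\in x'+B\qquad\text{and}\qquad x'+v(x')\in x+B.\tag{6}$$

**Lemma 9.** *Suppose that $\mu$ has the exchange property and that some plan has marginals $\mu,\nu$. Then $\nu=T_\#\mu$ for a Borel map $T$ with $T(x)\in x+B$.*

*Proof.* Take a stable $\pi\in\Pi(\mu,\nu)$. Since $\mu$ and $\nu$ have the same mass, $\pi^1=\mu$. By Lemma 2 it suffices to exclude a 2-fork $\sigma_1,\sigma_2$. Given one, put
$$S=\{((x,w),(x',w')):x\ne x',\ w-x'\in B,\ w'-x\in B\}.$$

Fix a cube $Q$ with $m(Q)>0$. We claim that $\sup\gamma(S)=m(Q)$, where $\gamma$ ranges over couplings of the restrictions of $\sigma_1,\sigma_2$ to $\{x\in Q\}$. Write $\sigma_i$ as the image of $m\otimes\mathrm{Leb}_{[0,1]}$ under a Borel map $(x,z)\mapsto(x,w_i(x,z))$. For a.e. $z$, we have $w_i(x,z)\in(x+B)\cap U_i$ for $m$-a.e. $x$ and $i=1,2$.

Suppose $f_1(x,w)+f_2(x',w')\ge\mathbf 1_S$. For each such $z$,
$$f_1(x,w_1(x,z))+f_2(x,w_2(x,z))\ge1\quad\text{for $m$-a.e. }x\in Q.$$
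Otherwise there would be a rational $a$ and a Borel set $E$ of positive measure on which the first term is less than $a$ and the second is less than $1-a$. Discard the exceptional null set from $E$, and apply (6) with $u(x)=w_1(x,z)-x$ and $v(x)=w_2(x,z)-x$. This gives a point of $S$ at which $f_1+f_2<1$, which is impossible. Integrating over $(x,z)$ and applying Kellerer's theorem proves the claim.

Partition $\mathbb R^d$ into cubes of diameter at most $1/j$, and sum nearly maximal couplings over the cubes. We obtain a coupling $\gamma$ of $\sigma_1,\sigma_2$ with $|x-x'|\le1/j$ almost everywhere and $\gamma(S)>\|m\|/2$.

For a sufficiently fine grid, the part of $S$ where $x$ and $x'$ lie in different cells still has mass greater than $\|m\|/2$. Put each cell into a set $A$ independently with probability $1/2$. For some outcome, the restriction $\gamma'$ of $\gamma$ to $S\cap\{x\in A,\ x'\notin A\}$ has mass at least $\|m\|/8$. Exchange the targets on this part:
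$$\pi_j=\pi-(x,w)_\#\gamma'-(x',w')_\#\gamma'+(x',w)_\#\gamma'+(x,w')_\#\gamma'.$$
Then $\pi_j\in\Pi(\mu,\nu)$, and $\pi_j\to\pi$ weakly because $|x-x'|\le1/j$. Take $\psi\in C_c(\mathbb R^d)$ equal to $1$ on $U_1$ and to $0$ on $U_2$. We have
$$\|(\psi\pi_j)^1-(\psi\pi)^1\|=\|x'_\#\gamma'-x_\#\gamma'\|=2\|\gamma'\|\ge\|m\|/4.$$
This contradicts stability. ∎

**Proof that (a) implies (b).** We verify the exchange property for $\mu=\mu_y$. First, for any distinct $u,v\in B$ there is an edge direction $e$ such that
$$u-re\in B\quad\text{and}\quad v+re\in B\qquad\text{for all small }r>0.\tag{7}$$

For $\ell_\infty$, choose $i$ with $u_i\ne v_i$ and take $e=\operatorname{sign}(u_i-v_i)e_i$.

For $\ell_1$, the first inclusion holds if $u$ is interior. It also holds if the $i$th coordinate of $e$ equals $\operatorname{sign}u_i$ for some $i$ with $u_i\ne0$. Likewise, the second holds if $v$ is interior, or if the $j$th coordinate of $e$ equals $-\operatorname{sign}v_j$ for some $j$ with $v_j\ne0$. An edge direction has two freely chosen signed coordinates. So both requirements can be met, unless $u$ and $v$ are boundary points supported on the same single coordinate with the same sign. That would force $u=v$.

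Now take $E,u,v$ as in the exchange property. On a subset of $E$ of positive measure, (7) holds for $u(x),v(x)$ with one $e$ and one rational $r>0$. We may take this subset to have diameter less than $r|e|$. By (a) it is not thin, so it contains points $x$ and $x'=x+te$ with $0<t<r$. By convexity, $u(x)-te\in B$ and $v(x')+te\in B$. This is (6), and Lemma 9 gives (b). ∎

By (1), (b) implies (c). Clearly (c) implies (d).

**Strictly convex norms.** Again we verify the exchange property. By Lusin's theorem, assume that $E$ is compact and that $u,v$ are continuous. Take $x_0$ and $H$ as in §C. Since $\mu$ vanishes on Lipschitz graphs of codimension 1, Lemma 8 shows that $H$ contains every unit vector.

We can therefore choose distinct $x_j,x_j'\in E$ tending to $x_0$ such that the direction of $x_j'-x_j$ tends to that of $u(x_0)-v(x_0)$. The midpoint of $u(x_0)$ and $v(x_0)$ is interior to $B$. By continuity and convexity, for large $j$,
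$$u(x_j)-(x_j'-x_j)\in B\qquad\text{and}\qquad v(x_j')+(x_j'-x_j)\in B.$$
This is (6). Lemma 9 gives (b), and (c) follows. ∎

### D.2 A game with no discrete optimal generator

**Proof that (d) implies (a).** Suppose, after relabelling, that $\mu_1(E)>0$ for a thin set $E$. Let $G$ be an edge of $B$ in the corresponding direction. Let $\xi$ be a linear functional whose set of maximizers on $B$ is $G$. Its set of minimizers is then $-G$. When $d=1$, take $G=B$ and $\xi=0$.

Let $g^*$ add a uniform point of $G$ to examples with label $1$, and a uniform point of $-G$ to all other examples. We use the logits $f_h$ from (4). Choose $M$ so large that
$$q:=\frac{e^{-M}}{K-1+e^{-M}}\qquad\text{satisfies}\qquad(1-q)\mu_1(E)>q.$$
For a generator $g$, put
$$\nu_g=p_g(\cdot\times\{1\}),\qquad\nu_g'=p_g(\cdot\times\{2,\dots,K\}),\qquad\tau_g=(1-q)\nu_g-q\nu_g'.$$
The number $\tau_g(\mathbb R^d)$ is positive and independent of $g$. Differentiating (4) gives
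$$\frac{d}{dt}\Big|_{t=0}\varphi_0(f_{th},g)=-\int h\,d\tau_g.$$

Take the convex class $\mathcal F=\{f_h:\int h\,d\tau_{g^*}=0\}$. The constant classifier $f_0$ has the same payoff against every generator. By convexity, it minimizes $\varphi_0(\cdot,g^*)$ over $\mathcal F$. So this common payoff is $V$.

Let $g$ be any optimal generator. Then $f_0$ also minimizes $\varphi_0(\cdot,g)$ over $\mathcal F$. Hence $\int h\,d\tau_g=0$ for every bounded continuous $h$ with $\int h\,d\tau_{g^*}=0$. It follows that $\tau_g$ is a multiple of $\tau_{g^*}$, and evaluating both on $\mathbb R^d$ gives $\tau_g=\tau_{g^*}$.

Integrating the function $a(w)=\arctan\xi(w)$, we obtain
$$(1-q)\int a\,d(\nu_g-\nu_{g^*})=q\int a\,d(\nu_g'-\nu_{g^*}').$$
By the choice of $G$ and $-G$, the left side is nonpositive and the right side is nonnegative. So both vanish. Since $\arctan$ is strictly increasing, $g(x,1,z)-x\in G$ for $\mu_1\otimes\mathrm{Leb}$-a.e. $(x,z)$.

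Suppose now that $g$ is discrete. Let $Z$ be the set of points $w$ such that, for some $x\in E$, the point $w$ lies in $x+G$ and is an atom of the law of $g(x,1,z)$. This is the projection of a Borel set, and $\nu_g(Z)\ge\mu_1(E)$.

Each line parallel to $G$ contains at most one point of $E$, and hence only countably many points of $Z$. The outputs of $g^*$ are uniform on segments parallel to $G$, so $\tau_{g^*}(Z)=0$. On the other hand,
$$\tau_g(Z)\ge(1-q)\mu_1(E)-q>0.$$
This contradicts $\tau_g=\tau_{g^*}$. So this softmax game has no discrete optimal generator. ∎
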